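\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\boldsymbol{\eta}}
\newcommand{\ok}{\overline{\kappa}}
\newcommand{\uk}{\underline{\kappa}}
\newcommand{\oK}{\overline{K}}
\newcommand{\uK}{\underline{K}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Dynamic Marginal Treatment Effects\\ When Choices Depend on Past Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks what the data reveal about dynamic Marginal Treatment Effects (MTEs) when each choice may depend on all past instruments and resistances to treatment have unknown serial dependence. Take two periods, a second instrument with full support, and feedback through at most finitely many outcome values. I show that the model then amounts to a subsequence condition. A greedy recursion gives all of its dynamic testable implications, and sharp bounds on the average MTE of the least resistant compliers. Sharpness holds if resistance may differ across treatment histories, or if the first instrument is binary. At Gaussian designs with full-support instruments, the MTE can be point identified against every nonparametric rival, with no exclusion restriction between choice equations. For two periods, history-specific resistance and a scalar final outcome correlated with the second resistance, a pair of quadratic inequalities decides exactly when the joint law of resistances and outcomes is identified. For any number of periods, a rank condition suffices.
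\end{abstract}

\section{Introduction}

When a treatment is offered repeatedly, one would like to know whether those most willing to continue are those who gain the most. Picchetti (2023) studies this through a dynamic version of the marginal treatment effect (MTE) of Heckman and Vytlacil (2005). In his model the choice in each period depends on the whole history of instruments. This is attractive, since a past offer can change a later decision even for someone whose earlier decision it did not change.

It also creates a problem. Moving the first instrument changes who reaches the second decision, and it changes the threshold that they face there. If resistance to treatment is persistent, choice probabilities cannot tell the two changes apart. The assumptions of Picchetti (2023) separate them by making resistances serially independent, as Section 3.1 explains. This paper asks what can be learned when the dependence is unknown.

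The answer comes from the outcomes. Line up the individuals who share a first-period history in order of their second-period resistance. A rich second instrument reveals the outcome distribution at each position of this queue. A change in the first instrument inserts compliers into the queue, and leaves the order of the others intact. So the shorter queue must be a subsequence of the longer one, and the MTE of the compliers depends on where they were inserted.

Theorem 1 shows that this is the entire dynamic content of the two-period model with finite feedback. Inserting compliers as early or as late as possible gives sharp bounds. The first instrument may be discrete or continuous, and no smoothness is needed. Resistance may differ across treatment histories, and with a binary first instrument the result also holds for a common resistance.

I then show that outcomes can restore point identification. I take the true design to be Gaussian with full-support instruments, and impose no distributional or index restriction on its rivals. Theorem 2 gives an exact two-period criterion for history-specific resistance. In the simplest case the resistances $\eta_1,\eta_2$ and the noise $\varepsilon$ are independent standard normals, and potential outcomes are multiples of $\theta\eta_1+\eta_2+\varepsilon$. Identification then fails precisely when
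\[
0<\theta^2\le(\sqrt2-1)/2 .
\]
It holds without first-period selection and with strong first-period selection, and fails in between. Theorem 3 shows that a common resistance closes this gap. Theorem 4 gives a rank condition for any number $T$ of periods. For generic Gaussian panels it identifies all MTEs if choices ignore past outcomes, and those of periods $t\le(T+1)/2$ if choices respond to them.

The closest point identification results need thresholds that can be moved separately. Heckman and Navarro (2007) use independent variation of the choice indices; see also Heckman, Humphries and Veramendi (2016). Lee and Salani\'e (2018) identify multidimensional MTEs once thresholds are known, and recover thresholds from instruments excluded from one another's equations. Han (2021) leaves past instruments out of the current choice. Dolgikh and Potanin (2026) dispense with exclusions in sequential probit models, keeping linear indices and normality as maintained assumptions. With discrete instruments, Han (2024) bounds the welfare of dynamic regimes by linear programming, and Kamat, Norris and Pecenco (2023) bound effects in threshold models under a semiparametric restriction on the unobservables. Here both the thresholds and the copula of the resistances are unrestricted.

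Three ideas are borrowed. Nonnegativity of complier distributions underlies the tests of Balke and Pearl (1997), Heckman and Vytlacil (2005) and Kitagawa (2015). Nonnegativity and outcome tails serve as sources of identification in Henry, Kitamura and Salani\'e (2014) and D'Haultf{\oe}uille and Maurel (2013). The greedy test for subsequences of finite strings is classical.

\textbf{Organization of the paper:} Section 2 sets out the model and Section 3 states the results. Section 4 describes settings where they apply, Section 5 solves a numerical design, and Section 6 concludes. Proofs are in the Appendix.

\section{Framework}

There are $T$ periods, and covariates are held fixed. For a variable $R_t$, write $\mathbf{R}^t=(R_1,\dots,R_t)$ and $\mathbf{R}=\mathbf{R}^T$. Treatments $D_t$ are binary. Potential outcomes $Y_t(\bd^t)$ are integrable random vectors, and $\bY(\bd)=(Y_1(\bd^1),\dots,Y_T(\bd^T))$. A period may have no outcome.

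\medskip\noindent\textbf{Assumption NA:} $Y_t=Y_t(\bD^t)$ for every $t$.

\medskip
Let $S_t$ be the subvector of $Y_t$ to which later choices may respond. The two specifications of Picchetti (2023) are \emph{full feedback}, $S_t=Y_t$, and \emph{no feedback}, where $S_t$ is empty. Choices follow
\begin{equation}
D_t=\mathbf{1}\{\Psi_t(\bS^{t-1},\bD^{t-1},\bZ^t)\ge\eta_t(\bD^{t-1})\},
\end{equation}
where $Z_t$ is the instrument of period $t$ and $\Psi_t$ is unknown. The resistance $\eta_t(\bd^{t-1})$ may be specific to the treatment history. I call it \emph{common} if it does not depend on $\bd^{t-1}$, as in Picchetti's choice equation before normalization.

\medskip\noindent\textbf{Assumption C:} The law of $\eta_t(\bd^{t-1})$ given $\bS^{t-1}(\bd^{t-1})$ has no atoms.

\medskip\noindent\textbf{Assumption SX:} The potential outcomes and resistances are jointly independent of $\bZ$.

\medskip
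Let $V_t(\bd^{t-1})$ be the rank of $\eta_t(\bd^{t-1})$ given $\bS^{t-1}(\bd^{t-1})$. It is uniform, and $D_t=\mathbf{1}\{V_t\le q_t(\bS^{t-1},\bD^{t-1},\bZ^t)\}$ almost surely for some threshold $q_t$. I drop the argument of $V_t$ and $\eta_t$ when it is clear. The marginal treatment response (MTR) is
\begin{equation}
m_{\bd^t}(\mathbf{v}^t)=\mathbb{E}[Y_t(\bd^t)\mid\bV^t=\mathbf{v}^t],
\end{equation}
and an MTE is a difference of two MTRs. The first threshold is the propensity score $p(z_1)$. Later thresholds need not be propensity scores.

A \emph{structure} consists of functions $\Psi_t$ and a law for the latent variables satisfying NA, C and SX. The \emph{data} are the laws $P_{\bz}$ of $(\bD,\bY)$ at each instrument value $\bz$. A \emph{rival} is any structure, with the same feedback specification, that generates the same data as the true one. An object is identified if all rivals agree on it.

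\section{Identification}

\subsection{Two-period model}

Let $T=2$, and let $\mathcal{P}$ be the range of $p(z_1)$, which is unrestricted. A \emph{history} is a value $h=(d_1,s_1)$ of $(D_1,S_1)$.

\medskip\noindent\textbf{Assumption F:} $S_1$ takes finitely many values. For each $z_1$ and each history with positive probability at $z_1$, the values of $P_{\bz}(D_2=1\mid h)$ as $z_2$ varies are dense in $[0,1]$.

\medskip
Fix $h$, and let $A_p$ be the set of individuals who have that history when the propensity score is $p$. It is $\{V_1\le p,\,S_1(1)=s_1\}$ if $d_1=1$ and $\{V_1>p,\,S_1(0)=s_1\}$ if $d_1=0$. Write $p\prec p'$ for $p<p'$ in the first case and for $p>p'$ in the second, so that $A_p\subset A_{p'}$. Put $\ell_p=P(A_p)$ and $c_p(v)=P(A_p,V_2\le v)$. The \emph{queue} $Q_p=(Q_p^0,Q_p^1)$ is defined on $[0,\ell_p]$ by
\[
Q_p^j(c_p(v))=P(A_p,\ V_2\le v,\ \bY(d_1,j)\in\cdot\,).
\]
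Thus $Q_p^j(g)$ is a measure of mass $g$, describing the outcomes of the least resistant mass $g$ of $A_p$. If $p(z_1)=p$ and $g=P_{\bz}(h,D_2=1)$, then
\begin{equation}\label{data}
P_{\bz}(h,D_2=1,\bY\in\cdot)=Q_p^1(g),\qquad
P_{\bz}(h,D_2=0,\bY\in\cdot)=Q_p^0(\ell_p)-Q_p^0(g).
\end{equation}
Queues are Lipschitz in total variation, so Assumption F identifies them.

Call the data \emph{statically consistent} if two conditions hold. First, $P_{\bz}(D_1=1)=p(z_1)$ depends only on $z_1$, and the law of $(D_1,Y_1)$ depends only on $p(z_1)$. Second, for fixed $h$ and $p$, the two left-hand sides in \eqref{data} are respectively nondecreasing and nonincreasing functions of $g$. These are familiar one-period restrictions. Under them and Assumption F, \eqref{data} defines queues without reference to a structure.

A structure links two queues through the map $\kappa_{pp'}$ defined by $\kappa_{pp'}(c_{p'}(v))=c_p(v)$. Of the first $x$ units of mass in the longer queue, $\kappa_{pp'}(x)$ belong to the shorter one. The others are \emph{compliers}, the members of $A_{p'}\setminus A_p$. Hence $\kappa_{pp'}$ is a \emph{matching}: a nondecreasing map $\kappa:[0,\ell_{p'}]\to[0,\ell_p]$ with $\kappa(0)=0$, $\kappa(\ell_{p'})=\ell_p$ and
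\begin{equation}\label{match}
Q_p(\kappa(x_2))-Q_p(\kappa(x_1))\le Q_{p'}(x_2)-Q_{p'}(x_1)\qquad\text{for all }x_1<x_2 .
\end{equation}
Such inequalities are meant for both $j$ and all Borel sets of outcomes. If outcomes are ignored, \eqref{match} says only that $\kappa$ is 1-Lipschitz.

Picchetti (2023) ranks $\eta_2$ given the realized history, including $Z_1$, and imposes independence from $\bZ$ on that rank $W$ jointly with $V_1$. Take no feedback. Then $P(V_1\le p,W\le w\mid\bZ)$ equals $pw$ when the propensity score is $p$, and $\kappa_{pp'}(p'w)$ when it is $p'>p$. His assumption therefore selects the proportional matching $\kappa_{pp'}(x)=xp/p'$. When $\mathcal{P}$ is dense, this is independence of $\eta_1$ and $\eta_2$.

The extreme matchings can be computed. On a grid $0=x_0<\dots<x_n=\ell_{p'}$, set $k_0=0$ and
\begin{equation}\label{greedy}
k_{i+1}=\max\{k\in[k_i,\ell_p]:\ Q_p(k)-Q_p(k_i)\le Q_{p'}(x_{i+1})-Q_{p'}(x_i)\}.
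\end{equation}
Lemma 1 in the Appendix shows that the linear interpolants converge to a function $\ok_{pp'}$ as the mesh vanishes. Running the recursion backward from $k_n=\ell_p$ gives $\uk_{pp'}$. To use intermediate values of the first instrument, define
\[
\oK_{pp'}=\inf\ \ok_{p_0p_1}\circ\dots\circ\ok_{p_{n-1}p_n},\qquad
\uK_{pp'}=\sup\ \uk_{p_0p_1}\circ\dots\circ\uk_{p_{n-1}p_n},
\]
pointwise over finite chains $p=p_0\prec\dots\prec p_n=p'$ in $\mathcal{P}$.

\subsection{Main Identification Results}

\begin{theorem}
Let $T=2$, and let the data be statically consistent and satisfy Assumption F.
\begin{enumerate}
\item[(i)] Some structure generates the data if and only if $\ok_{pp'}(\ell_{p'})=\ell_p$ for every history and every $p\prec p'$.
\item[(ii)] In that case every such structure has $\uK_{pp'}\le\kappa_{pp'}\le\oK_{pp'}$. One structure attains all the upper bounds at once, and one attains all the lower bounds.
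\item[(iii)] In that case, fix a history, $p\prec p'$ and $0<u\le\ell_{p'}-\ell_p$. Consider the mass $u$ of compliers with the lowest $V_2$. The identified set for the pair of laws of $\bY(d_1,0)$ and $\bY(d_1,1)$ in this group is
\[
\left\{\frac{Q_{p'}(x)-Q_p(x-u)}{u}\ :\ \uK_{pp'}(x)\le x-u\le\oK_{pp'}(x)\right\}.
\]
\item[(iv)] If $Z_1$ is binary, (i)--(iii) also hold when structures must have a common resistance.
\end{enumerate}
\end{theorem}

The values of $x$ in (iii) form a compact interval, because $x-\oK_{pp'}(x)$ and $x-\uK_{pp'}(x)$ are continuous and nondecreasing. Sharp bounds on the group's average MTE, or on its quantile effects, thus come from a search over one scalar. With no feedback, $d_1=1$ and $\mathcal{P}$ dense, the copula of $(V_1,V_2)$ at $(p,v)$ is $\lim_{p'\uparrow1}\kappa_{pp'}(p'v)$. By (ii), the identified set of copulas then has a largest and a smallest element.

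Part (i) is stronger than nonnegativity of complier distributions at each value of $Z_2$. Let $Y_2(1,0)$ be constant, and let $Y_2(1,1)$ read $0101$ in the short queue and $100110$ in the long one, on blocks of equal mass. Wherever the long queue is cut, the short one can be cut at its start, middle or end so that both pieces fit as distributions. Yet $0101$ is not a subsequence of $100110$, and the model is rejected.

I now turn to point identification. The next assumption replaces F. It describes the true structure only, and rivals need not satisfy it.

\medskip\noindent\textbf{Assumption G:} For each $\bd$, the resistances along $\bd$ and $\bY(\bd)$ are jointly normal with nonsingular covariance. Each $Z_t$ ranges over $\mathbb{R}$. Each $\Psi_t$ is finite, is continuous in $z_t$, and tends to $\pm\infty$ as $z_t\to\pm\infty$.

\medskip
Let $T=2$, let $Y_2$ be scalar, and take full feedback, where $Y_1$ may be absent. Fix $d_1$, and compute the following quantities given $Y_1(d_1)$:
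\[
\rho=\operatorname{Corr}(\eta_1,\eta_2),\qquad
\theta_j=\frac{\operatorname{Corr}(Y_2(d_1,j),\eta_1)}{\operatorname{Corr}(Y_2(d_1,j),\eta_2)},\qquad
\omega_j=\left(\frac{\operatorname{Var}(\eta_1\mid\eta_2,Y_2(d_1,j))}{\operatorname{Var}(\eta_1)}\right)^{1/2}.
\]

\begin{theorem}
In this setting, suppose that Assumption G holds and that the denominators of $\theta_0,\theta_1$ are nonzero. The laws of $(V_1,V_2,\bY(d_1,j))$, $j=0,1$, fail to be identified if and only if there are $\sigma\in\{-1,1\}$ and $\xi>0$ such that
\begin{equation}\label{crit}
\sigma(\theta_j-\rho)>0\quad\text{and}\quad
\sigma\left[(\theta_j-\rho)\xi^2+\theta_j\right]\le\omega_j\xi\qquad\text{for }j=0,1 .
\end{equation}
When they fail, the copula of $(V_1,V_2)$ is not identified. Nor is any of $m_{(d_1,0)}$, $m_{(d_1,1)}$ and their difference that varies with $v_2$.
\end{theorem}

The proof explains the two parts of \eqref{crit}. The tails of each outcome prevent the matching from departing from the truth in one direction, and the first part says that both outcomes block the same direction. A departure in the other direction cannot begin at a finite value $b$ of the resistance. It must begin in the tail, and its size there can be $e^{-\xi^2b^2/2}$ only for rates $\xi$ satisfying the second part.

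If $\rho=0$ and both outcomes have the same $(\theta,\omega)$, the criterion is $0<|\theta|\le\omega/2$. The example in the Introduction has $\omega^2=1/(1+\theta^2)$. Its rivals use history-specific resistance, and the next result shows that they must.

\begin{theorem}
Let $T=2$, with no first-period outcome and a scalar $Y_2$. Suppose that Assumption G holds, that resistance is common, and that each $Y_2(\bd)$ is correlated with $\eta_2$. Define $\theta_{\bd}$ as above for the four sequences. If $\rho(\theta_{\bd}-\rho)\ge0$ for at least one $\bd$, then the laws of $(V_1,V_2,Y_2(\bd))$ for all $\bd$ are identified among structures with a common resistance. In particular, this holds when $\rho=0$.
\end{theorem}

In longer panels, the outcomes of other periods provide further information.

\begin{theorem}
Let $T$ and the feedback specification be arbitrary, and suppose that Assumption G holds. Fix $\bd$ and $t\le T$. Suppose that
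\[
\operatorname{rank}\ \Cov\big(\be^k,\bY(\bd)\mid\bS^{k-1}(\bd^{k-1})\big)=k\qquad\text{for }k=2,\dots,t .
\]
Then the law of $(\bV^t,\bY(\bd))$, and hence $m_{\bd^t}$, is identified.
\end{theorem}

With one scalar outcome per period, the matrix has $T$ free columns under no feedback and $T-k+1$ under full feedback. Its largest minors are nonzero rational functions of the covariances. So, outside a Lebesgue-null set of covariance matrices, the theorem covers every period under no feedback, and every $t\le(T+1)/2$ under full feedback.

\section{Motivating Examples}

Repeated pricing experiments are a natural setting. A first-period subsidy changes who tries a product, and it may also set a reference price that affects later demand. Dupas (2014) studies such learning and anchoring in the demand for bed nets. Anchoring places $Z_1$ in the second choice equation. If the second price is randomized over a wide enough range, the queues are observed. Theorem 1 then allows anchoring of any form that preserves the ranking of households within a history.

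Admission lotteries raise the same issue when a first-year winner receives priority in the second year. The lottery is binary, so Theorem 1(iv) applies, provided that a rich second-year instrument is available. A second binary lottery would not satisfy Assumption F.

\section{An Exactly Solved Design}

Picchetti (2023) proposes using the slope of the second-period MTE to detect learning. The following binary-outcome design shows that the sign of this slope need not be identified.

There is no first-period outcome, and a lottery moves $p$ from $1/3$ to $2/3$. Take $d_1=1$ and measure mass in thirds, so that the queues have lengths 1 and 2. The success rate of $Y_2(1,1)$ is $3/4$ throughout the short queue, and $(9-x)/16$ at position $x$ of the long one. The success rate of $Y_2(1,0)$ is $1/4$ throughout both.

Let $n(x)=1-\kappa'(x)$ be the share of compliers at $x$. Then $\kappa$ is a matching exactly when $(3+x)/12\le n(x)\le1$ almost everywhere and $\int_0^2n=1$. The compliers' MTE at $x$ is $1/2-(3+x)/(16n(x))$. Table 1 expresses it in terms of the rank $u=\int_0^xn$ among compliers, for three matchings.

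\begin{table}[h]
\centering
\caption{Three structures that generate the same data}
\begin{tabular}{llll}
\toprule
$n(x)$ & MTE at rank $u$ & Selection on gains & Mean effect for $u\le1/2$\\
\midrule
$1/2$ & $(1-2u)/8$ & positive & $1/16$\\
$(3+x)/8$ & $0$ & none & $0$\\
$(1+x)/4$ & $1/4-1/(2\sqrt{1+8u})$ & reverse & $(2-\sqrt5)/4$\\
\bottomrule
\end{tabular}
\end{table}

The proportional matching gives the first row. By the proof of Theorem 1(iv), every row is compatible with a common resistance.

For the sharp bounds, put $H(x)=(6x+x^2)/32$. Then $\ok(x)=\min\{1,x-\tfrac43H(x)\}$ and $\uk(x)=\max\{0,x-\tfrac43H(x)-\tfrac13\}$. The mean effect for the less resistant half of the compliers is $1/2-2H(x)$, and Theorem 1(iii) restricts $H(x)$ to $[1/8,45/128]$. The identified set is $[-13/64,1/4]$. The compliers' marginal outcome distributions alone give $[-1/2,1/2]$.

\section{Conclusion}

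When past instruments enter current choices, outcomes carry the information about serial dependence that choices lack. In the two-period model under Assumption F, greedy matching extracts all of it. At many Gaussian designs it is enough for nonparametric point identification.

Several questions remain. The sharp bounds cover two periods and require a rich second instrument. With a common resistance and more than two values of $Z_1$ they are valid, but I do not claim that they are sharp. Theorems 3 and 4 give sufficient conditions only. Finally, the point identification arguments use outcome tails, so I expect estimators based on them to converge slowly. Inference is not studied here.

\section*{Appendix}

\subsection*{Proof of Theorem 1}

Call a nondecreasing map $[0,\ell_{p'}]\to[0,\ell_p]$ \emph{admissible} if it satisfies \eqref{match}, whatever its endpoint values. Comparing total masses shows that it is 1-Lipschitz. Constants are admissible, and a composition of matchings is a matching.

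\begin{lemma}
The maximum and minimum of two admissible maps are admissible. The interpolants of \eqref{greedy} converge uniformly to the greatest admissible map $\ok$ with $\ok(0)=0$. The backward recursion converges to the least admissible map $\uk$ with $\uk(\ell_{p'})=\ell_p$. A matching exists if and only if $\ok(\ell_{p'})=\ell_p$, and then $\uk$ and $\ok$ are the least and greatest matchings.
\end{lemma}

\begin{proof}
Let $x_1<x_2$. For $\kappa=\max\{\kappa_1,\kappa_2\}$, pick $i$ attaining the maximum at $x_2$. For the minimum, pick $i$ attaining it at $x_1$. In both cases $[\kappa(x_1),\kappa(x_2)]\subset[\kappa_i(x_1),\kappa_i(x_2)]$, which gives \eqref{match}.

Let $\kappa$ be admissible with $\kappa(x_i)\le k_i$. Either $\kappa(x_{i+1})\le k_i$, or $\kappa(x_{i+1})$ is feasible in \eqref{greedy}. So $\kappa(x_{i+1})\le k_{i+1}$. By induction, the recursion dominates on the grid every admissible map that starts at zero. Its interpolants are nondecreasing and 1-Lipschitz, and satisfy \eqref{match} at grid points. Every uniform limit point is therefore admissible and is the greatest such map. Convergence follows from the Arzel\`a--Ascoli theorem. The backward case is symmetric. Any matching lies between $\uk$ and $\ok$, which gives the last claim.
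\end{proof}

\begin{lemma}
Suppose that, for every finite $F\subset\mathcal{P}$ and every history, a matching is chosen for each pair of neighbors in $F$. Let $\kappa^F_{pp'}$ denote their compositions. Then some structure generates the data, and along a subnet of the sets $F$, ordered by inclusion, $\kappa^F_{pp'}\to\kappa_{pp'}$ pointwise for all histories and pairs.
\end{lemma}

\begin{proof}
Fix $F$ and $h$, and list $F$ as $p_1\prec\dots\prec p_n$. Set $c^F_{p_n}(v)=v\ell_{p_n}$ and $c^F_{p_i}=\kappa^F_{p_ip_{i+1}}\circ c^F_{p_{i+1}}$. Put $G_i^j=Q^j_{p_i}\circ c^F_{p_i}$ and $G_0^j=0$. By \eqref{match}, $G_i^j-G_{i-1}^j$ is nondecreasing and continuous in $v$, so it defines a measure for $(V_2,\bY(d_1,j))$. The measures for $j=0,1$ have the same $(V_2,Y_1)$ marginal, because static consistency gives $Q_p^0$ and $Q_p^1$ the same $Y_1$ marginal. Join them by conditional independence over that marginal, and sum over $s_1$. The result has mass $|p_i-p_{i-1}|$, where $p_0=1-d_1$.

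Draw $V_1$ uniformly. When it falls between $p_{i-1}$ and $p_i$, draw the variables of branch $d_1$ from this measure, normalized. Beyond $p_n$, draw $V_2$ uniformly and give the outcomes a fixed value. Make the two branches independent given $V_1$. Under the resulting law $\Lambda_F$, each $V_2(d_1)$ is uniform and independent of $S_1(d_1)$, and for $p\in F$,
\begin{equation}\label{glue}
\Lambda_F(A_p,\ V_2\le v,\ \bY(d_1,j)\in\cdot\,)=Q_p^j(c_p^F(v)).
\end{equation}

The measures $Q_p^j(\ell_p)$ increase along $\prec$ and have mass at most one, so one finite measure bounds them all. Hence the laws $\Lambda_F$ are tight, and a subnet converges weakly to some $\Lambda$. Uniformity and independence from $S_1$ pass to the limit. Since $V_1,V_2$ are uniform and $S_1$ has finite range, $\{A_p,V_2\le v\}$ is a continuity set. Thus $c^F_p(v)\to c_p(v)$, equation \eqref{glue} passes to the limit, and $\Lambda$ has queues $Q_p$ for all $p$.

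Take first threshold $p(z_1)$, and let the second be the smallest $q$ with $c_p(q)=P_{\bz}(h,D_2=1)$. By \eqref{data}, this structure generates the data. Finally, $c^F_p=\kappa^F_{pp'}\circ c^F_{p'}$ and the Lipschitz bound give $\kappa^F_{pp'}\to\kappa_{pp'}$.
\end{proof}

\noindent\emph{Part (i).} Each $\kappa_{pp'}$ is a matching, so Lemma 1 gives necessity. Lemma 2 gives sufficiency.

\medskip\noindent\emph{Part (ii).} In any structure, $\kappa_{pp'}$ is the composition of its own maps along any chain. This gives the bounds. Now apply Lemma 2 with the greatest matchings. Since $\ok_{pp''}\circ\ok_{p''p'}$ is a matching, it is at most $\ok_{pp'}$. So $\kappa^F_{pp'}$ decreases to $\oK_{pp'}$ as $F$ grows. The lower bounds are symmetric.

\medskip\noindent\emph{Part (iii).} In any structure there is an $x$ with $x-\kappa_{pp'}(x)=u$, and for each such $x$ the group's laws are as displayed. By (ii), $x$ meets the constraint. Conversely, fix an $x$ that meets it. For $F\ni p,p'$ and $\gamma\in[0,1]$, use $\max\{\uk,\min\{\gamma,\ok\}\}$ for each pair of neighbors. These are matchings by Lemma 1. The value $\kappa^F_{pp'}(x)$ is continuous in $\gamma$. It is at most $\uK_{pp'}(x)$ at $\gamma=0$ and at least $\oK_{pp'}(x)$ at $\gamma=1$. Choose $\gamma$ to make it $x-u$, and apply Lemma 2.

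\medskip\noindent\emph{Part (iv).} Let $\mathcal{P}=\{p,p'\}$ with $p\le p'$, and take $\Lambda_{\mathcal{P}}$ from Lemma 2. Branch 1 matters only on $\{V_1\le p'\}$, and branch 0 only on $\{V_1>p\}$. If $p=p'$, these sets are disjoint and there is nothing to reconcile. Otherwise let $B_a$ be the continuous distribution function of $V_2(a)$ on their overlap. Couple the branches there so that $B_0(V_2(0))=B_1(V_2(1))$. The functions
\[
\varphi_a(v)=v+B_{1-a}^{-1}(B_a(v)),
\]
with quantile functions taking values in $[0,1]$, are strictly increasing. On the overlap, $\varphi_a(V_2(a))=V_2(0)+V_2(1)$ almost surely for both $a$. Set $\eta_2=\varphi_1(V_2(1))$ if $V_1\le p'$ and $\eta_2=\varphi_0(V_2(0))$ otherwise, and apply $\varphi_a$ to the thresholds of branch $a$. This resistance is common and atomless. It preserves the order within every queue, and hence the data and the matchings. \qed

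\subsection*{Proof of Theorem 2}

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Condition on $Y_1(d_1)$, and standardize $\eta_1$, $\eta_2$ and $Y=Y_2(d_1,j)$. Reversing either resistance changes the signs of $\rho,\theta_0,\theta_1$, and so preserves the criterion. Reversing $Y$ changes none of them. We may therefore take $d_1=1$ and $r=\operatorname{Corr}(Y,\eta_2)>0$. I omit $j$ when possible, and put $\beta=\theta-\rho$ and $\nu=1-r^2$. Given $Y=y$, normal regression gives
\begin{equation}\label{reg}
\eta_2\sim N(ry,\nu),\qquad \eta_1\sim N(\theta ry,1-\theta^2r^2),\qquad
\eta_1\mid\eta_2=b\ \sim\ N\Big(\theta b-\beta\,\frac{b-ry}{\nu},\ \omega^2\Big).
\end{equation}

\noindent\emph{Step 0: reduction to a matching.} Letting $z_1\to\infty$ identifies the law of $Y_1(1)$. Outside one null set of its values, a rival has the true conditional data at all rational $\bz$. Rational $z_2$ give a dense set of positions, so the rival has the true conditional queue at each rational $z_1$. The queue of a set $A$ is within $2P(A^c)$ in total variation of the queue of the whole population. So the latter is identified too.

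Fix a rational $z_1$, with standardized threshold $a$. Let $\kappa$ be the rival's matching between its queue and the whole population. The rival's measure $P(A_p,V_2\le v,Y\in\cdot)$ is $Q_p^j(\kappa(v))$, and rational $z_1$ give a dense set of $p$. For identification it therefore suffices to show that $\kappa$ is the true matching.

Using true probabilities from now on, define $\tau(b)\in[-\infty,\infty]$ by $\kappa(\Phi(b))=P(\eta_1\le a,\eta_2\le\tau(b))$. The function $\tau$ is continuous and nondecreasing, is locally Lipschitz where finite, and has $\tau(\pm\infty)=\pm\infty$. The truth is $\tau(b)=b$. By \eqref{match} and continuity of the densities, for both $j$, all $y$ and $-\infty\le b_1<b_2\le\infty$,
\begin{equation}\label{key}
P(\eta_1\le a,\ \tau(b_1)<\eta_2\le\tau(b_2)\mid y)\le P(b_1<\eta_2\le b_2\mid y).
\end{equation}

\noindent\emph{Step 1: if $\beta_j\ge0$ for some $j$, then $\tau(b)\ge b$.} Otherwise take a nondegenerate compact interval $I\subset(\tau(b),b)$. By \eqref{reg}, $P(\eta_1\le a\mid\eta_2,y)\ge c>0$ for $\eta_2\in I$ and $y\le0$. Then \eqref{key} on $(b,\infty)$ gives $cP(\eta_2\in I\mid y)\le P(\eta_2>b\mid y)$, which fails as $y\to-\infty$. By reversing $\eta_2$, $\beta_j\le0$ implies $\tau(b)\le b$.

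\medskip
Suppose now that \eqref{crit} has no solution. By Step 1 and reversal, only the case $\beta_0,\beta_1>0$ remains. Put $\epsilon(b)=\tau(b)-b\ge0$ and $\chi_j(\xi)=\beta_j\xi^2-\omega_j\xi+\theta_j$. Then $\max_j\chi_j(\xi)>0$ for all $\xi>0$. Considering small $\xi$ shows that some $\theta_j$ is positive.

\medskip\noindent\emph{Step 2: a tail bound.} For that $j$, apply \eqref{key} on $(-\infty,b]$ with $y=b/r$:
\[
\Phi\big(\epsilon(b)/\sqrt\nu\big)-\tfrac12\le P(\eta_1>a\mid y)=\Phi\big((\theta b-a)/\sqrt{1-\theta^2r^2}\big).
\]
Hence $\epsilon(b)\le e^{-c_0^2b^2/2}$ for some $c_0>0$ and all sufficiently negative $b$.

\medskip\noindent\emph{Step 3: $\epsilon$ vanishes.} Differentiate \eqref{key} at a point where $\tau$ is finite and differentiable, and put $u=(\tau-ry)/\nu$. The conditional densities of $\eta_2$ at $b$ and at $\tau$ have ratio $e^{u\epsilon-\epsilon^2/(2\nu)}$. So for all real $u$,
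\[
1+\epsilon'\le\frac{e^{u\epsilon}}{\Phi((a-\theta\tau+\beta u)/\omega)} .
\]
On $O=\{b:0<\epsilon(b)<1/(2+b^2)\}$, put $\zeta=\sqrt{2\log(1/\epsilon)}>1$ and choose $u=(\omega\zeta+\theta\tau-a)/\beta$. The denominator is then $\Phi(\zeta)\ge1-\epsilon/2$. Also $u^2\epsilon$ is bounded on $O$, so the right side is at most $1+u\epsilon+C\epsilon$ for a constant $C$. Since $\epsilon'/\epsilon=-\zeta\zeta'$, after enlarging $C$,
\begin{equation}\label{ode}
-\zeta\zeta'\le\frac{\omega_j\zeta+\theta_jb}{\beta_j}+C\qquad\text{almost everywhere on }O,\quad j=0,1 .
\end{equation}

Suppose $\epsilon(b_0)>0$. If $\epsilon$ had a zero below $b_0$, then $\zeta$ would tend to infinity as $b$ decreased to the largest such zero. This is impossible, because \eqref{ode} bounds $-\zeta'$ from above on bounded subsets of $O$. (This is Osgood's uniqueness argument.) So $\epsilon>0$ on $(-\infty,b_0]$.

By Step 2, for large $R$ we have $-R\in O$ and $\xi(R):=\zeta(-R)/R\ge c_0$. In these terms \eqref{ode} reads
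\[
R\,\xi\xi'\le-\max_j\frac{\chi_j(\xi)}{\beta_j}+\frac CR .
\]
The maximum is continuous and positive on $[c_0,\infty)$ and tends to infinity, so it is bounded away from zero. Thus $(\xi^2)'\le-c_1/R$ for some $c_1>0$ and almost all large $R$. Integrating makes $\xi^2$ negative, a contradiction. This proves identification.

\medskip\noindent\emph{Step 4: a rival when \eqref{crit} has a solution.} By reversal take $\sigma=1$. Let $\lambda=\phi/\Phi$, a decreasing function. We need
\begin{equation}\label{mills}
n\phi(k)\le\lambda(k-n)\qquad\text{for }k,n\ge0 .
\end{equation}
For $n\le k$, $\lambda(k-n)\ge\phi(k-n)\ge\phi(k)e^{n^2/2}\ge n\phi(k)$. For $n>k$, $\lambda(k-n)\ge\max\{n-k,1/2\}$, while $n\phi(k)\le(n-k)/2+1/4$.

Let $\psi$ be smooth and nonincreasing, equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. For $\delta>0$ put $f(b)=\delta\psi(b)\phi(\xi b)$. Let $F(a,b)=P(\eta_1\le a,\eta_2\le b\mid y)$, $u=(b-ry)/\nu$ and $x=(a-\theta b+\beta u)/\omega$. With subscripts denoting derivatives, \eqref{reg} gives
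\[
F_{ab}=F_b\lambda(x)/\omega,\qquad F_{bb}=F_b\,(-u+x_b\lambda(x)),
\]
where $x_b$ is a constant. Put $w=-\xi^2b-u$. Since $f'\le-\xi^2bf$, we have $(fF_b)_b\le fF_b\,(w+x_b\lambda(x))$. For $a,b\le0$, \eqref{crit} gives
\[
\omega x=a+(\theta+\beta\xi^2)|b|-\beta w\le\omega\xi|b|-\beta w .
\]
If $w>0$, then \eqref{mills} with $k=\xi|b|$ and $n=\beta w/\omega$ yields $fw\le\delta(\omega/\beta)\lambda(x)$. This is trivial if $w\le0$. As $f$ vanishes for $b\ge0$, a small enough $\delta$ ensures
\begin{equation}\label{slack}
(fF_b)_b\le F_{ab}/2\qquad\text{for all }a\le0,\text{ all }b,\text{ all }y\text{ and both }j .
\end{equation}

Define $\tau(a,b)=b$ for $a\ge0$, solve $\tau_a=-f(\tau)$ on $[-1,0]$, and hold $\tau$ constant in $a$ below $-1$. Each $\tau(a,\cdot)$ is an increasing diffeomorphism of $\mathbb{R}$. Also $\tau\ge b$, strictly for $a<0$ and $b\le-1$. Set $\widetilde F(a,b)=F(a,\tau(a,b))$. It is continuous and has the same marginals as $F$. For $a\ne-1,0$, \eqref{slack} gives
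\[
\widetilde F_{ab}=\tau_b\cdot\big[F_{ab}-\mathbf{1}\{-1<a<0\}(fF_b)_b\big](a,\tau)>0 .
\]
So $\widetilde F$ is a distribution function. Use it as the law of the resistances given $Y=y$. Its average over $y$ is $P(\eta_1\le a,\eta_2\le\tau(a,b))$ for both $j$. We can therefore draw the two outcomes independently given the resistances and $Y_1(1)$. Attach the other branch with its original law given $\eta_1$.

Where the true standardized thresholds are $(a,b)$, replace the second by $\tau(a,\cdot)^{-1}(b)$. This is allowed because $a$ is a function of $(y_1,z_1)$, and it reproduces the data.

Let $N_t=\Phi^{-1}(V_t)$. By Hoeffding's covariance formula, the rival has a strictly larger $\Cov(N_1,N_2)$ given $Y_1(1)$. The same holds unconditionally, since $N_2$ has conditional mean zero. So its copula differs. A true MTR has the form $\alpha_0+\alpha_1N_1+\alpha_2N_2$. If the rival shares it, then $\Cov(Y_2(1,j),N_1)=\alpha_1+\alpha_2\Cov(N_1,N_2)$ in both structures. The left side is the same in both, so $\alpha_2=0$. The same argument applies to the difference of the two outcomes. \qed

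\subsection*{Proof of Theorem 3}

Keep the notation above. Let $\widetilde C(a,b)$ be a rival's distribution function of $(N_1,N_2)$, and put $\Gamma=\widetilde C-P(\eta_1\le a,\eta_2\le b)$. Since queues are identified, it suffices to show that $\Gamma=0$. Define $\tau_1(a,b)$ and $\tau_0(a,b)$ by
\[
\widetilde C=P(\eta_1\le a,\eta_2\le\tau_1),\qquad \Phi(b)-\widetilde C=P(\eta_1>a,\eta_2\le\tau_0).
\]
Apply Step 1 to branch 1, and to branch 0 with $\eta_1$ reversed. In either branch, $\beta_{\bd}\ge0$ implies $\Gamma\ge0$, and $\beta_{\bd}\le0$ implies $\Gamma\le0$. After reversing $\eta_2$ if needed, the only case left has all $\beta_{\bd}>0$ and $\rho\ge0$.

For $a<a'$, the rival's matching between the two queues of branch 0 sends the true threshold $\tau_0(a,b)$ to $\tau_0(a',b)$. It satisfies the reversed form of \eqref{key}, because dropping the event $\{\eta_1>a\}$ only enlarges the right side. By Step 1, $\tau_0$ is nonincreasing in $a$.

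Suppose $\Gamma(a_0,b)>0$. Then $\tau_0(a,b)\le b-\epsilon_0$ for some $\epsilon_0>0$ and all $a\ge a_0$. As $a\to\infty$,
\begin{equation}\label{lower}
\Gamma(a,b)\ge P(\eta_1>a,\ b-\epsilon_0<\eta_2\le b)\ge\exp\Big\{-\frac{a^2}{2(1-\rho^2)}-O(a)\Big\}.
\end{equation}
In branch 1, \eqref{key} on $(-\infty,b]$ at $y=0$ gives
\[
P(\eta_1\le a,\ b<\eta_2\le\tau_1\mid Y=0)\le P(\eta_1>a,\ \eta_2\le b\mid Y=0).
\]
For $a\ge0$, the left side is at least $c\min\{\tau_1-b,1\}\ge c\,\Gamma(a,b)$, with $c>0$ independent of $a$. Given $Y=0$, the resistances have density proportional to $e^{-J/2}$, where
\[
J=\eta_2^2+\frac{(\eta_1-\rho\eta_2)^2}{1-\rho^2}+\frac{(\alpha_1\eta_1+\alpha_2\eta_2)^2}{\operatorname{Var}(Y\mid\eta_1,\eta_2)} .
\]
Here $\alpha_1,\alpha_2$ are the regression coefficients of $Y$, and $\alpha_1=r\beta/(1-\rho^2)\ne0$. On $\{\eta_1\ge1,\eta_2\le0\}$, since $\rho\ge0$, the first two terms sum to at least $1/(1-\rho^2)$. Equality holds only at $(1,0)$, where the third term is positive. So the minimum $J_*$ on this set exceeds $1/(1-\rho^2)$. Rescaling by $a$ gives $\Gamma(a,b)\le\exp\{-J_*a^2/2+o(a^2)\}$, which contradicts \eqref{lower}. \qed

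\subsection*{Proof of Theorem 4}

By reversing resistances, take $\bd=(1,\dots,1)$, and write $\bY$ for $\bY(\bd)$. Let $E_k$ be the event that the first $k$ choices follow $\bd$ at instruments $\bz^k$, with $E_0$ the whole population. Choosing $z_{k+1},\dots,z_T$ successively large makes $P(E_k\setminus E_T)$ arbitrarily small. That probability is observed, so it is also small in any rival. Hence $P(E_k,\bY\in\cdot)$ is identified for every $k$ and $\bz^k$.

Fix $2\le k\le t$ and condition on $\bS^{k-1}(\bd^{k-1})=s$. Use rational instruments only, so that a single null set of $s$ can be discarded. Choose a sequence of $\bz^{k-1}$ along which $P(E_{k-1}\mid s)\to1$ for almost every $s$. In every structure, $P(V_k\le q_k,\bY\in\cdot\mid s)$ has mass $q_k$ and is within $P(E_{k-1}^c\mid s)$ of the identified measure $P(E_k,\bY\in\cdot\mid s)$. The true $q_k$ ranges over a dense set as $z_k$ varies. So the law of $(V_k,\bY)$ given $s$ is identified.

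Now fix any rational $\bz^k$. Let $b_1,\dots,b_k$ be the true thresholds for $\be^k$. Let $\tilde q_k$ be a rival's threshold, and $\tilde b$ the true $\tilde q_k$-quantile of $\eta_k$ given $s$. In the rival, $E_k\subset\{V_k\le\tilde q_k\}$ and $E_{k-1}\setminus E_k\subset\{V_k>\tilde q_k\}$. The measures of $\bY$ on all these events are identified. So in the true structure, for every $y$ that agrees with $s$,
\begin{align*}
P(\be^{k-1}\le\mathbf{b}^{k-1},\ \eta_k\le b_k\mid\bY=y)&\le P(\eta_k\le\tilde b\mid\bY=y),\\
P(\be^{k-1}\le\mathbf{b}^{k-1},\ \eta_k>b_k\mid\bY=y)&\le P(\eta_k>\tilde b\mid\bY=y).
\end{align*}
Let $\Omega$ be the covariance of $\be^k$ given $\bY$. By the rank condition, the free coordinates of $y$ can shift the conditional mean of $\be^k$ by any multiple $\gamma$ of the last column of $\Omega$. This moves the mean of $\eta_k$ by $\gamma\Omega_{kk}$, and leaves the law of $\be^{k-1}$ given $\eta_k$ unchanged.

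If $\tilde b<b_k$, take a nondegenerate compact interval $I\subset(\tilde b,b_k)$. The first inequality gives $cP(\eta_k\in I\mid y)\le P(\eta_k\le\tilde b\mid y)$, with $c>0$ independent of $\gamma$. This fails as $\gamma\to\infty$. If $\tilde b>b_k$, the second inequality fails in the same way as $\gamma\to-\infty$. Hence $\tilde q_k=q_k$.

The first threshold is the propensity score, so $q_1,\dots,q_t$ are all identified. Therefore
\[
P(\bV^t\le\mathbf{q}^t\mid\bY=y)=P(E_t\mid\bY=y)
\]
is identified for almost every $y$, on a dense set of $\mathbf{q}^t\in[0,1]^t$. This determines the law of $(\bV^t,\bY)$. \qed

\end{document}
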